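\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Almost Envy Freeness in Fair Division\\
with Bads and Identical Subadditive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Almost Envy Freeness with Bads}
\institute{}
\maketitle

\begin{abstract}
Suppose that $n$ agents divide $m$ indivisible bads and share one monotone
subadditive cost function. An allocation that is envy free up to any bad (XEF,
or EFX for chores) then always exists. We compare the best such allocation with
one that minimizes the maximum cost. The worst-case ratio is exactly
$\min\{n,\lceil m/n\rceil\}$, whereas it is at most $2$ for envy freeness up to
some bad. In fact, there are submodular costs with non-zero marginals under
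which \emph{every} XEF allocation makes \emph{every} agent pay almost the cost
of all bads together. If envy is tolerated up to a factor $1+\eps\leq 2$, the
worst-case ratio still exceeds $\min\{n,1/\sqrt{\eps}\}-2$. This is tight up to
an additive constant if bundles may overlap. For the variant of XEF that also
tests bads of zero marginal cost, it is likewise tight if costs depend only on
the kinds of bads in a bundle and each kind has at least $n$ bads. Without
either assumption, our upper bound is $\min\{n,1+1/\eps\}$.
\end{abstract}

\section{Introduction}

Many bads become cheaper when they are done together. A worker who has set up a
machine can run further jobs on it at little cost. A courier who has driven to
a village can serve all of its houses. Efficiency then suggests that related
bads go to one agent, while fairness may require splitting them. We measure
this conflict when all agents have the same subadditive cost function.

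With identical monotone valuations for goods, there is no conflict. The
\emph{leximin++ solution} is envy free up to any good (EFX) and maximizes the
egalitarian welfare. With non-zero marginals, it is also Pareto efficient (PE)
\cite{plaut}. Aleksandrov \cite{aleks} studied the counterparts for bads,
namely envy freeness up to some bad (1EF) and up to any bad (XEF). He observed
that negating identical valuations turns EFX allocations into XEF allocations,
so that existence carries over. Efficiency does not. In his Theorem~9, there
are two agents and every 1EF allocation has a maximum cost of at least $7/6$
times the optimum.

We determine how far this impossibility can be strengthened. The \emph{price}
of an envy freeness proxy is the worst-case ratio between the maximum cost in
the best allocation that satisfies it and the least possible maximum cost. With
identical subadditive costs, giving all bads to one agent loses a factor of at
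most $n$. We show that XEF can be just as expensive. Its price is exactly
$\min\{n,\lceil m/n\rceil\}$ (Theorem~\ref{thm:exact}), although the price of
1EF is only $2$ (Proposition~\ref{pro:one}). Moreover, one allocation may
improve on every XEF allocation by a factor of almost $n$ for all agents at
once. A loss of order $n$ remains if agents may ignore any fixed number of
their bads and only a fixed fraction of the bads must be allocated
(Theorem~\ref{thm:pareto}).

These examples rely on very small amounts of envy. We therefore also tolerate
envy up to a factor $1+\eps$ with $0<\eps\leq 1$. The price is then still
$\Omega(\min\{n,1/\sqrt{\eps}\})$ with submodular costs, and even with delivery
costs on weighted trees (Theorems~\ref{thm:prefix} and~\ref{thm:tree}). We
prove an upper bound of $\lceil 1/\sqrt{\eps}\rceil+1$ in two settings
(Theorem~\ref{thm:window}). In the first, a bad may be given to several agents.
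In the second, the cost of a bundle depends only on the kinds of bads in it and
each kind has at least $n$ bads. For arbitrary identical subadditive costs and
disjoint bundles, we only prove $1+1/\eps$ (Proposition~\ref{pro:two}).

\section{Related work}

Several incompatibilities between almost envy freeness and PE are known for
bads. Besides \cite{aleks}, the closest work is that of Hosseini, Narang and
W\k{a}s \cite{hosseini} on identical delivery costs on trees. They show that
1EF and PE may be incompatible. They also note that an envious agent in an XEF
allocation cannot hold a bad of zero marginal cost, if such bads are tested.
Our lower bounds for XEF start from this observation. Barman, Narayan and Verma
\cite{bnv} show that PE is incompatible with approximate XEF under identical
supermodular costs. Further incompatibilities hold for 1EF with coverage costs
\cite{chandra} and for XEF with distinct bi-valued additive costs \cite{hetao}.
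We are not aware of an earlier result in which the loss of every agent grows
with $n$ under identical subadditive costs.

Our measure is an egalitarian price of fairness in the sense of \cite{ckkk}.
Sun, Chen and Doan \cite{sun} place the utilitarian price of XEF between $3$
and $4$ for two agents with normalized submodular costs. They also ask how far
an arbitrary fair allocation can be from the minimax share. That question
concerns the \emph{worst} fair allocation, whereas our lower bounds concern the
\emph{best} one. For goods with subadditive valuations, envy freeness up to
some good (EF1) is compatible with half of the optimal Nash welfare
\cite{barmansuzuki}, and a constant loss in Pareto efficiency can be
unavoidable \cite{mackenzie}.

\section{Preliminaries}

A \emph{problem} has a set $N=[n]=\{1,\ldots,n\}$ of $n\geq 2$ agents, a set
$O$ of $m$ bads and a common \emph{cost} $c:2^O\to\mathbb{R}_{\geq 0}$. In the
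notation of \cite{aleks}, $c=-u$. We always assume that $c$ is monotone,
$c(\emptyset)=0$ and $c(O)>0$. The cost is \emph{subadditive} iff
$c(S\cup S')\leq c(S)+c(S')$ for all $S,S'\subseteq O$. The \emph{marginal} of
$o\notin S$ is $c(S\cup\{o\})-c(S)$. The cost is \emph{submodular} iff the
marginal of each bad is non-increasing in $S$. Submodular costs are
subadditive.

A tuple $A=(A_1,\ldots,A_n)$ of bundles is a \emph{partial allocation} iff the
bundles are disjoint, a \emph{cover} iff their union is $O$, and an
\emph{allocation} iff both conditions hold. Agent $i$ \emph{pays} $c(A_i)$. An
agent who pays the least is \emph{cheapest}. We let
\[
\OPT=\min_A\max_{i\in N}c(A_i),
\]
where $A$ ranges over allocations or, equivalently, covers. An allocation that
attains $\OPT$ has maximum egalitarian welfare (MEW). The number $\OPT$ is also
each agent's minimax share. With subadditive costs, we have for all $S$ and $o$
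that
\begin{equation}\label{eq:basic}
c(S\cup\{o\})\leq c(S)+\OPT \qquad\text{and}\qquad c(O)\leq n\cdot\OPT .
\end{equation}

We often partition $O$ into \emph{kinds} $T_1,\ldots,T_k$ and write
$K(S)=\{t: S\cap T_t\neq\emptyset\}$. A \emph{setup cost} has the form
\[
c(S)=w(K(S))+\delta|S|,\qquad w(P)=\sum_{t\in P}w_t,
\]
with $w_1,\ldots,w_k,\delta>0$. Setup costs are submodular and have non-zero
marginals. A cost is \emph{replicated} iff, for some partition into kinds of at
least $n$ bads each, $c(S)$ depends only on $K(S)$.

\subsubsection{Envy freeness proxies}

The definition of XEF in \cite{aleks} ignores bads of zero marginal cost. Other
authors test all bads. We use both variants.

\begin{definition}
A tuple $A$ is \emph{1EF} iff, whenever $c(A_i)>c(A_j)$, some $o\in A_i$
satisfies $c(A_i\setminus\{o\})\leq c(A_j)$.
\end{definition}

\begin{definition}
Let $\alpha\geq 1$. A tuple $A$ is \emph{$\alpha$-XEF$_0$} iff
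$c(A_i\setminus\{o\})\leq\alpha\, c(A_j)$ for all $i,j\in N$ and $o\in A_i$. It
is \emph{$\alpha$-XEF} iff this holds whenever $c(A_i\setminus\{o\})<c(A_i)$.
We omit $\alpha$ if $\alpha=1$.
\end{definition}

\begin{definition}
Let $r\geq 1$ be an integer. A tuple $A$ is \emph{envy free up to any $r$ bads}
iff $c(A_i\setminus D)\leq c(A_j)$ for all $i,j\in N$ and $D\subseteq A_i$ with
$|D|=r$.
\end{definition}

\begin{definition}
The \emph{price} of a proxy on a class of problems is the supremum, over the
class, of $\min_A\max_{i}c(A_i)/\OPT$, where $A$ ranges over the allocations
that satisfy the proxy.
\end{definition}

Clearly, $\alpha$-XEF$_0$ implies $\alpha$-XEF. With non-zero marginals, they
coincide, and 1EF and XEF are exactly the notions of \cite{aleks}. A standard
perturbation transfers lower bounds from the stronger variant to the weaker
one.

\begin{lemma}\label{lem:perturb}
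Fix a problem and $\alpha\geq 1$, and let $c_\delta(S)=c(S)+\delta|S|$. For all
sufficiently small $\delta>0$, each tuple that is $\alpha$-XEF under $c_\delta$
is $\alpha$-XEF$_0$ under $c$.
\end{lemma}

\begin{proof}
If $A$ is not $\alpha$-XEF$_0$ under $c$, then
$c(A_i\setminus\{o\})>\alpha\,c(A_j)$ for some $i,j$ and $o\in A_i$. This
inequality persists under $c_\delta$ for small $\delta$, and all marginals of
$c_\delta$ are positive. There are only finitely many tuples.\qed
\end{proof}

\begin{remark}
Some restriction such as subadditivity is needed for a finite price. Indeed,
1EF and XEF are preserved by strictly increasing transformations of the cost.
Such a transformation makes the ratio in Theorem~9 of \cite{aleks} arbitrarily
large.
\end{remark}

\section{Algorithms}

Our upper bounds are existence results, and we make no claims about running
time. We use two known procedures for goods, with $c$ in the role of the common
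monotone valuation.

\begin{itemize}
\item \emph{leximin++ solution}: it is an allocation $A$ with
$c(A_i\setminus\{o\})\leq c(A_j)$ for all $i,j$ and $o\in A_i$ (Theorem~4.2 in
\cite{plaut}; see also \cite{aleks,bnv}). Hence, XEF$_0$ allocations exist.
\item \emph{path algorithm}: given any ordering of $O$, it returns an
allocation $A$ into possibly empty intervals such that, for all $i,j$ with
$A_i\neq\emptyset$, some $o\in A_i$ satisfies $c(A_i\setminus\{o\})\leq c(A_j)$
\cite{bilo}.
\end{itemize}

Two further procedures take $\eps>0$ and an MEW allocation $(O_1,\ldots,O_n)$.
We scale the cost so that $\OPT=1$.

\begin{itemize}
\item \emph{transfer algorithm}: it starts from $A=(O_1,\ldots,O_n)$. While
there are a cheapest agent $j$, an agent $i$ and a bad $o\in A_i$ with
$c(A_i\setminus\{o\})>(1+\eps)c(A_j)$, it moves $o$ to $j$. This is the
improvement step of \cite{plaut} with a tolerance.
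\item \emph{window algorithm}: let $q=\lceil 1/\sqrt{\eps}\rceil$. If
$c(O)<q+1$, it returns the cover $(O,\ldots,O)$. Otherwise, it splits $[q,q+1)$
into the \emph{windows} $I_s=[q+\frac{s-1}{q},\,q+\frac{s}{q})$ for $s\in[q]$.
It finds one window that contains, for each $i\in N$, the cost of some
$B_i\supseteq O_i$, and returns $(B_1,\ldots,B_n)$. We show in
Theorem~\ref{thm:window} that such a window exists.
\end{itemize}

\section{Fair division with bads}

We first consider the exact proxies and then their approximations.

\subsection{1EF, XEF and Efficiency}

The price of 1EF follows quickly from the \emph{path algorithm}. We record it
for comparison. Propositions are proved in the appendix.

\begin{proposition}\label{pro:one}
With identical subadditive costs, any fixed $n\geq 2$ and an unrestricted
number of bads, the price of 1EF is exactly $2$.
\end{proposition}

For XEF, we use setup costs under which different sets of kinds never have the
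same weight. Given $0<\eta\leq 1/2$ and $k\leq n$ non-empty kinds, we put
\begin{equation}\label{eq:setup}
w_t=1+\eta 2^{-t},\qquad \Delta=\eta 2^{-k},\qquad \delta=\frac{\Delta}{2m}.
\end{equation}
Distinct sets $P,Q\subseteq[k]$ satisfy $|w(P)-w(Q)|\geq\Delta$. Indeed, if
$|P|=|Q|$, then the difference is a non-zero multiple of $\Delta$. Otherwise,
its absolute value is at least $1-\eta\geq\Delta$. Each bundle $S$ satisfies
\begin{equation}\label{eq:noise}
w(K(S))\leq c(S)\leq w(K(S))+\Delta/2 .
\end{equation}
Giving each kind to a different agent shows that $\OPT\leq 1+\eta$.

\begin{lemma}\label{lem:meets}
With the setup cost \eqref{eq:setup}, let $A$ be a partial allocation that is
envy free up to any $r$ bads, and let $j$ be a cheapest agent. Then $A_j$ meets
each kind of which at least $rn$ bads are allocated.
\end{lemma}

\begin{proof}
Suppose that $A_j$ misses such a kind $T_t$. As $rn>r(n-1)$, some other agent
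$i$ holds at least $r+1$ bads of $T_t$. We have $K(A_i)\neq K(A_j)$, so their
weights differ by at least $\Delta$. If $K(A_i)$ had the smaller weight, then
\eqref{eq:noise} would give $c(A_i)<c(A_j)$, contrary to the choice of $j$.
Hence, $w(K(A_i))\geq w(K(A_j))+\Delta>c(A_j)$. Let $D$ consist of $r$ bads of
$A_i\cap T_t$. Removing $D$ does not change $K(A_i)$. Therefore,
$c(A_i\setminus D)\geq w(K(A_i))>c(A_j)$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:exact}
With $n$ agents, $m$ bads and identical subadditive costs, the prices of XEF
and XEF$_0$ are both exactly $\min\{n,\lceil m/n\rceil\}$. The lower bound
holds even with setup costs.
\end{theorem}

\begin{proof}
For the upper bound, let $A$ be an XEF$_0$ allocation and $d=\lceil m/n\rceil$.
By \eqref{eq:basic}, no bundle costs more than $n\cdot\OPT$, and a bundle of at
most $d$ bads costs at most $d\cdot\OPT$. If $|A_i|>d$, then some agent $j$ has
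$|A_j|\leq d-1$ because $m\leq dn$. For any $o\in A_i$, we obtain
\[
c(A_i)\leq c(A_i\setminus\{o\})+\OPT\leq c(A_j)+\OPT\leq d\cdot\OPT .
\]

For the lower bound, let $k=\min\{n,d\}$. Put $n$ bads in each of
$T_1,\ldots,T_{k-1}$ and the remaining $m-(k-1)n\geq 1$ bads in $T_k$. Use the
cost \eqref{eq:setup}. Let $A$ be an XEF allocation and $j$ a cheapest agent.
All marginals are positive, so Lemma~\ref{lem:meets} applies with $r=1$. It
gives $c(A_j)\geq w([k-1])$.

Let $i$ be an agent who holds a bad of $T_k$. Suppose that $A_i$ misses a kind
$t<k$. As $w_t-w_k\geq\Delta$, we have
\[
c(A_i)\leq w([k-1])+w_k-w_t+\Delta/2<w([k-1])\leq c(A_j),
\]
contrary to the choice of $j$. Hence, $A_i$ meets all $k$ kinds, and
$c(A_i)/\OPT\geq k/(1+\eta)$. We let $\eta$ tend to $0$.\qed
\end{proof}

With enough bads, the loss falls on all agents. It also survives two natural
relaxations.

\begin{theorem}\label{thm:pareto}
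For all $n\geq 2$, $r\geq 1$ and $0<\eta\leq 1/2$, there is a problem with
identical setup costs, $\OPT\leq 1+\eta$ and $c(O)\leq n+\eta$ that has the
following property. Let $A$ be any partial allocation that is envy free up to
any $r$ bads.
\begin{enumerate}
\item If $A$ allocates all bads, then each agent pays at least $n$.
\item If $A$ allocates at least $\rho m$ bads, where $0\leq\rho\leq 1$, then
each agent pays at least $\rho n-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n$ kinds with $L=\lceil rn^2/\eta\rceil\geq rn$ bads each, and the cost
\eqref{eq:setup}. Then $c(O)=n+\eta(1-2^{-n})+\Delta/2\leq n+\eta$. Let $x$ be
the number of kinds of which $A$ allocates at least $rn$ bads. By
Lemma~\ref{lem:meets}, a cheapest agent pays at least $x$. In the first case,
$x=n$. In the second case, $\rho nL\leq xL+rn^2$, and so $x\geq\rho n-\eta$.\qed
\end{proof}

In this problem with $r=1$, an MEW allocation improves on each XEF allocation
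by a factor of at least $n/(1+\eta)$ for every agent. By \eqref{eq:basic}, no
factor above $n$ is possible with subadditive costs. An allocation that
maximizes the \emph{minimum} cost is dominated by the same factor, as it too
makes every agent pay at least $n$. The Pareto efficiency of this rule,
mentioned in Section~2 of \cite{aleks}, therefore does not extend from additive
costs to setup costs.

\subsection{Approximate XEF and Efficiency}

The envy in Lemma~\ref{lem:meets} can be exponentially small in $n$. A fixed
tolerance indeed makes the price bounded independently of $n$.

\begin{proposition}\label{pro:two}
With identical subadditive costs and $\eps>0$, the \emph{transfer algorithm}
returns a $(1+\eps)$-XEF$_0$ allocation in which each agent pays at most
$(1+1/\eps)\OPT$.
\end{proposition}

We next show that a polynomial dependence on $1/\eps$ is necessary. The proof
of Lemma~\ref{lem:meets} does not need the cost of a bundle to identify all of
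its kinds. It suffices that the cost identifies \emph{one missing} kind. With
$k$ kinds, we achieve this with only $O(k^2)$ cost values.

\begin{theorem}\label{thm:prefix}
Let $0<\eps\leq 1$ and $k=\min\{n,\lfloor 1/\sqrt{\eps}\rfloor\}$.
\begin{enumerate}
\item There is a problem with a replicated submodular cost such that, in each
$(1+\eps)$-XEF$_0$ cover, each agent pays more than $(k-1)\OPT$.
\item There is a problem with a submodular cost and non-zero marginals such
that, in each $(1+\eps)$-XEF cover, each agent pays more than $(k-1)\OPT$.
\end{enumerate}
In particular, both statements hold for allocations.
\end{theorem}

\begin{proof}
Take $k$ kinds with $n$ bads each. For $P\subseteq[k]$, let $p(P)$ be the
largest $s\in\{0,\ldots,k\}$ with $[s]\subseteq P$. Define
\[
f(P)=|P|-\frac{p(P)}{k+1},\qquad c(S)=f(K(S)).
\]

We first check that $c$ is monotone and submodular. For $s\in[k]$, let
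$f_s(P)=|P|-1$ if $[s]\subseteq P$, and $f_s(P)=|P|$ otherwise. Then
\[
(k+1)f(P)=|P|+\sum_{s=1}^k f_s(P).
\]
Under $f_s$, the marginal of $t\notin P$ is $0$ if $[s]\setminus P=\{t\}$, and
it is $1$ otherwise. If it is $0$, then it remains $0$ for each superset of $P$
that omits $t$. Thus, each $f_s$ is monotone and submodular, and so is $f$. The
marginal of a bad of kind $t$ under $c$ is $f(K(S)\cup\{t\})-f(K(S))$. This is
non-negative and non-increasing in $S$, as required. Each kind costs at most
$1$ and $k\leq n$. Hence, $\OPT\leq 1$.

The number $(k+1)f(P)$ is an integer that is congruent to $-p(P)$ modulo $k+1$.
Consequently,
\begin{equation}\label{eq:gap}
p(P)\neq p(Q)\quad\Longrightarrow\quad |f(P)-f(Q)|\geq\frac{1}{k+1}.
\end{equation}

Let $A$ be a $(1+\eps)$-XEF$_0$ cover and $j$ a cheapest agent. Suppose that
$K(A_j)\neq[k]$, and let $t$ be the first kind that $A_j$ misses. Then
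$p(K(A_j))=t-1$ and $c(A_j)\leq k-1$. The other $n-1$ agents hold all $n$ bads
of $T_t$. Hence, some agent $i$ holds two of them. Let $o$ be one of these two.
As $t\in K(A_i)$, we have $p(K(A_i))\neq t-1$. By \eqref{eq:gap} and the choice
of $j$,
\[
c(A_i\setminus\{o\})=c(A_i)\geq c(A_j)+\frac{1}{k+1}>(1+\eps)c(A_j).
\]
The last step uses $\eps\,c(A_j)\leq (k-1)/k^2<1/(k+1)$. This is a
contradiction. Therefore, $K(A_j)=[k]$, and each agent pays
$f([k])=k-1+\frac{1}{k+1}$. This proves the first statement.

For the second statement, use the submodular cost $c_\delta$ of
Lemma~\ref{lem:perturb}. Its optimum is at most $1+\delta n$. For small
$\delta$, each agent in a $(1+\eps)$-XEF cover pays at least
$k-1+\frac{1}{k+1}>(k-1)(1+\delta n)$.\qed
\end{proof}

In particular, the price exceeds $n-1$ for $\eps=1/n^2$. The next result shows
that no replicated cost gives a substantially better lower bound. The idea is
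to combine one obstruction for each window into a single bundle.

\begin{theorem}\label{thm:window}
With identical subadditive costs and $\eps>0$, the \emph{window algorithm}
returns a cover $B$ such that, for all $i,j\in N$,
\[
c(B_i)\leq(1+\eps)c(B_j)\qquad\text{and}\qquad
c(B_i)<\big(\lceil 1/\sqrt{\eps}\rceil+1\big)\OPT .
\]
If the cost is also replicated, then some allocation has the same two
properties.
\end{theorem}

\begin{proof}
Recall that $\OPT=1$ and $q=\lceil 1/\sqrt{\eps}\rceil$. If $c(O)<q+1$, then
the cover $(O,\ldots,O)$ has both properties. Let $c(O)\geq q+1$, and suppose
that no window is suitable. Then, for each $s\in[q]$, there is an agent $i(s)$
such that no superset of $O_{i(s)}$ has its cost in $I_s$.

By subadditivity, $H=O_{i(1)}\cup\cdots\cup O_{i(q)}$ costs at most $q$. Add
the remaining bads to $H$ one at a time. Let $S$ be the first set in this
chain, possibly $H$ itself, with $c(S)\geq q$. If $S=H$, then $c(S)=q$.
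Otherwise, its predecessor costs less than $q$, and \eqref{eq:basic} gives
$c(S)<q+1$. In both cases, $c(S)$ lies in some window $I_s$. But
$S\supseteq O_{i(s)}$, a contradiction.

Hence, the algorithm returns a cover whose costs lie in one window. These costs
are in $[q,q+1)$ and differ by less than $1/q\leq\eps q$. Both properties
follow.

Finally, let $c$ be replicated. Each kind $T_t$ is met by at least one and at
most $n$ of the bundles $B_i$. As $|T_t|\geq n$, we can partition $T_t$ among
exactly these agents so that each of them receives a bad. The resulting
allocation $A$ has $K(A_i)=K(B_i)$, and thus $c(A_i)=c(B_i)$, for each $i$.\qed
\end{proof}

The first property in Theorem~\ref{thm:window} implies $(1+\eps)$-XEF$_0$.
Together with \eqref{eq:basic} and Theorem~\ref{thm:prefix}, this gives two
bounds that are tight up to an additive constant.

\begin{corollary}\label{cor:tight}
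Let $0<\eps\leq 1$. With $n$ agents, each of the following differs from
$\min\{n,1/\sqrt{\eps}\}$ by at most $2$.
\begin{enumerate}
\item The price of $(1+\eps)$-XEF$_0$ with identical replicated subadditive
costs.
\item The price of $(1+\eps)$-XEF or $(1+\eps)$-XEF$_0$ with identical
subadditive costs, if covers are allowed in place of allocations.
\end{enumerate}
Both statements remain true with submodular in place of subadditive costs.
\end{corollary}

The cost in Theorem~\ref{thm:prefix} is designed for its proof. We finish by
showing that the same order of loss arises in a weighted version of the model
of \cite{hosseini}. A \emph{delivery cost} places the bads at vertices of a
rooted tree with positive edge lengths. A bundle costs the total length of the
union of the paths from the root to its bads. The reason for the loss is now
different. Only a few agents can pay nearly the minimum, and these agents must
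visit almost all branches between them.

\begin{theorem}\label{thm:tree}
For all $n\geq 2$ and $\eps,\eta>0$, there is a problem with identical delivery
costs, non-zero marginals and $\OPT\leq 1+\eta$ such that, in each
$(1+\eps)$-XEF allocation, each agent pays at least
\[
\Big(\frac{1}{n-1}+\sqrt{\eps}+\eps\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $a=1/(n-1)$, $b=\sqrt{\eps}+\eps$, $\beta=1/(1+\sqrt{\eps})$ and
$\sigma=a\beta$. Attach $n-1$ edges of length $1$ to the root. At the end of
each, place a kind of $n$ bads. Attach also a path of $n-1$ edges of length
$\sigma$. For each $s\in[n-1]$, place one \emph{special} bad on this path at
distance $s\sigma$ from the root. The \emph{depth} of a bundle is the largest
distance of a special bad in it, or $0$ if it has none. The cost $c(S)$ is the
number of the $n-1$ kinds that $S$ meets plus the depth of $S$. Depths lie in
$[0,\beta]$, and $\OPT\leq 1$.

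The cost $c_\delta$ is also a delivery cost, obtained by moving each bad to its
own new leaf at distance $\delta$. Its optimum is at most $1+\eta$ for small
$\delta$. By Lemma~\ref{lem:perturb}, it suffices to prove the bound for a
$(1+\eps)$-XEF$_0$ allocation $A$ under $c$.

Let $\mu=\min_i c(A_i)$ and suppose that $(a+b)\mu<1$. Put $g=\eps\mu$, so that
$g<\eps/b=1-\beta$. Call an agent \emph{light} if they pay at most $\mu+g$, and
\emph{heavy} otherwise. Let $\ell\geq 1$ be the number of light agents.
Removing any bad from a heavy agent must lower their cost. Hence, a heavy agent
holds at most one bad of each kind and at most one special bad.

We first bound $\ell$ from below. There are at most $n-1$ heavy agents, so each
kind is met by a light agent. Two bundles that meet different numbers of kinds
differ in cost by at least $1-\beta>g$. Thus, all light agents meet the same
number of kinds, and this number is at most $\mu$. It follows that
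$\ell\mu\geq n-1$. It also follows that the depths of the light agents differ
by at most $g$.

We next show that $\ell\leq 1+g/\sigma$. If each light agent holds a special
bad, then their depths are distinct multiples of $\sigma$ in an interval of
length $g$, and the bound follows. Otherwise, some light agent has depth $0$.
Light agents then hold only special bads at distance at most $g$, and there are
at most $g/\sigma$ of these. The other special bads go to distinct heavy
agents. Hence, $n-\ell\geq n-1-g/\sigma$, and the bound follows again.

The two bounds give $n-1\leq\mu(1+\eps\mu/\sigma)$. We multiply by $a$ and use
$\eps/\beta=\eps(1+\sqrt{\eps})\leq b^2$ and $b\mu<1$ to obtain
\[
1\leq a\mu+\frac{\eps}{\beta}\mu^2\leq a\mu+(b\mu)^2\leq(a+b)\mu<1 .
\]
This contradiction shows that $\mu\geq 1/(a+b)$.\qed
\end{proof}

\section{Conclusions}

With identical valuations, goods and bads have the same almost envy free
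allocations, but the efficiency of these allocations is very different. For
goods, EFX requires no loss of egalitarian welfare. For bads with subadditive
costs, the price of 1EF is $2$ and the price of XEF is
$\min\{n,\lceil m/n\rceil\}$. With setup costs, XEF can force every agent to
pay almost as much as for doing all bads alone.

We determined the price of approximate XEF up to an additive constant in the
two settings of Corollary~\ref{cor:tight}. We did not close the gap for
arbitrary identical subadditive costs and disjoint bundles. There, for
$0<\eps\leq 1$, the price of $(1+\eps)$-XEF lies between
$\min\{n,1/\sqrt{\eps}\}-2$ and $\min\{n,1+1/\eps\}$. By
Theorem~\ref{thm:window}, a lower bound of larger order would have to use costs
that are not replicated.

\section{Appendix: propositions}

\noindent\emph{Proof of Proposition~\ref{pro:one}.}
Order the bads so that the bundles of an MEW allocation are intervals. Let $A$
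be the output of the \emph{path algorithm}. It is 1EF. At most $n-1$ pairs of
consecutive bads have their two members in different MEW bundles, and each such
pair is contained in at most one bundle of $A$. Hence, some interval $A_j$
contains no such pair. It is then a subset of one MEW bundle, so
$c(A_j)\leq\OPT$. Each non-empty $A_i$ has a bad $o$ with
$c(A_i\setminus\{o\})\leq c(A_j)$. By \eqref{eq:basic},
$c(A_i)\leq 2\cdot\OPT$.

For the lower bound, take a setup cost with $n$ kinds of weight $1$. Let $T_1$
have three bads and each other kind have one. Then $\OPT\leq 1+3\delta$. If
each agent pays less than $2$, then each agent meets at most one kind. As there
are $n$ kinds, each agent receives one whole kind. This is not 1EF, because the
holder of $T_1$ pays $1+2\delta$ after removing any bad, while the others pay
$1+\delta$. The price is thus at least $2/(1+3\delta)$ for each
$\delta>0$.\qed

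\medskip

\noindent\emph{Proof of Proposition~\ref{pro:two}.}
Let $\OPT=1$. Initially, all costs are at most $1+1/\eps$. Suppose that this
holds before a bad $o$ moves from $i$ to $j$. Then
\[
c(A_j)<\frac{c(A_i\setminus\{o\})}{1+\eps}\leq\frac{1+1/\eps}{1+\eps}
=\frac{1}{\eps}.
\]
By \eqref{eq:basic}, agent $j$ pays at most $1+1/\eps$ after the move. No other
cost increases, so the bound is preserved.

For termination, we use the potential of \cite{plaut}. Give each agent $h$ the
pair $(c(A_h),|A_h|)$, compare pairs lexicographically, and list them in
non-decreasing order. Let $\pi$ be the pair of $j$ before a move. The new pair
of $j$ exceeds $\pi$. The old and new pairs of $i$ both exceed $\pi$ because
$c(A_i\setminus\{o\})>c(A_j)$. Thus, the pairs below $\pi$ do not change and
$\pi$ occurs once less. The list increases lexicographically, so no allocation
is repeated. When the algorithm stops, the required inequality holds towards a
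cheapest agent, and therefore towards all agents.\qed

\end{document}
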